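# The Price of Ties in ε-Best-Arm Identification: EB-TC and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

The EB-TC$_\varepsilon$ algorithm of Jourdan, Degenne and Kaufmann is asymptotically optimal for $\varepsilon$-best-arm identification in Gaussian bandits with a unique best arm. We show that uniqueness cannot be dropped, and we measure the cost of ties. First, we compute the asymptotic sample complexity of EB-TC$_\varepsilon$ on $K$ equal arms. As $K$ grows, its ratio to the optimum tends to $1.132\ldots$ with adaptive proportions and to $1.387\ldots$ with proportions $1/2$. The ratio is at most $4$ on every instance, while the known bound grows linearly with the number of best arms. Second, we prove that no other sampling or stopping rule removes the loss: for $K\ge3$, any algorithm that returns the empirical best arm is suboptimal on every instance with two or more best arms. Finally, we determine this unavoidable loss on $K$ equal arms. It is a factor $1+(1+o(1))\log\log K/\log K$ for additive errors, and a factor $\Theta(\sqrt{K/\log K})$ for the worst multiplicative error.

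## 1 Introduction

One reason to accept a nearly best treatment is that several treatments may be equally good. Exact identification is then impossible, whereas approximate identification remains easy. Jourdan, Degenne and Kaufmann [8] argue accordingly that guarantees for approximate identification should cover multiple best arms. Their optimality theorem excludes this case, and their bound that includes it loses a factor proportional to the number of best arms. We ask how much of this loss is real.

We consider $K$ arms with distributions $\mathcal N(\mu_i,1)$. Before round $n$, arm $i$ has been pulled $N_{n,i}$ times and has empirical mean $\mu_{n,i}$. We write $\mu_\star=\max_i\mu_i$, $\Delta_i=\mu_\star-\mu_i$ and $i^\star(\mu)=\{i:\Delta_i=0\}$.

**Identification tasks.** We treat together the two forms of $\varepsilon$-best-arm identification ($\varepsilon$-BAI) studied in [8]. Arm $i$ is *good* if $\mu_i\ge\rho\mu_\star-s$. The *additive* setting has $(\rho,s)=(1,\varepsilon)$ with $\varepsilon>0$. The *multiplicative* setting has positive means and $(\rho,s)=(1-\varepsilon,0)$ with $\varepsilon\in(0,1)$.

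**Performance criteria.** An algorithm stops after $\tau_\delta$ samples and returns an arm $\hat\imath$. It is $(\varepsilon,\delta)$-PAC if, on every instance, it stops and returns an arm that is not good with probability at most $\delta$. Let $L=\log(1/\delta)$, let $\triangle_K$ be the simplex, and set
$$
I_{ij}(u,v)=\frac{(\mu_i-\rho\mu_j+s)_+^2}{2(1/u+\rho^2/v)},\qquad
T_\varepsilon(\mu)^{-1}=\max_{i}\max_{w\in\triangle_K}\min_{j\ne i}I_{ij}(w_i,w_j).
$$

**Lemma 1** ([2]). *Every family of $(\varepsilon,\delta)$-PAC algorithms satisfies $\liminf_{\delta\to0}\mathbb E_\mu[\tau_\delta]/L\ge T_\varepsilon(\mu)$. Sticky Track-and-Stop attains this bound on every instance, including those with ties.*

**Additional notation.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $Q=1-\Phi$. The *flat instance* $\mu^K$ has $K$ arms with a common mean $\mu_0$. With $d=(1-\rho)\mu_0+s>0$, a one-dimensional minimization gives
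$$
T_\varepsilon(\mu^K)=\frac{2\rho^2}{d^2}\Big(\rho^{-1}+\sqrt{K-1}\Big)^2. \tag{1}
$$

**Ties in fixed-confidence identification.** Degenne and Koolen [2] observed that the set of optimal allocations can be non-convex when several answers are equally easy to verify. They gave numerical evidence that Track-and-Stop then loses optimality. Their sticky variant has a finite-confidence analysis in [12], and the $\varepsilon$-Track-and-Stop algorithm of [3] is optimal on regular instances. Sharp analyses of Top Two algorithms assume a unique best arm [1, 7, 8, 11, 13].

The closest result on the choice of answer is due to Jourdan and Degenne [5]. In linear bandits, they show that the empirical best answer can be suboptimal because another answer is easier to verify. That mechanism is absent here, since the best arms are the easiest answers. On a flat instance, all answers are even equivalent.

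### 1.1 Contributions

- We obtain the exact asymptotic sample complexity of EB-TC$_\varepsilon$ on many tied arms (Theorem 1). In the additive setting, we replace the factor $2|i^\star(\mu)|$ of [8] by an absolute constant (Theorem 2). This addresses the question of the scaling in the number of best arms raised in [8, Appendix J].
- In the additive setting, we characterize the instances on which returning the empirical best arm is compatible with asymptotic optimality (Theorem 3).
- We give matching lower and upper bounds on the price of this recommendation on flat instances (Theorem 4). The lower bounds also apply to guarantees that are uniform over instances with a unique best arm (Corollary 1).

## 2 The EB-TC algorithm

We recall the algorithm of [8], with slack equal to $\varepsilon$. Each arm is first pulled once. In round $n>K$, the *leader* $B_n$ is the empirical best arm, and the *challenger* $C_n$ minimizes over $j\neq B_n$ the quantity
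$$
Z_{n,j}=\frac{\mu_{n,B_n}-\rho\mu_{n,j}+s}{\sqrt{1/N_{n,B_n}+\rho^2/N_{n,j}}}.
$$

**Sampling rule.** The leader has a target proportion $\beta_n$. It is either a *fixed* $\beta\in(0,1)$ or the *IDS* proportion $N_{n,C_n}/(\rho^2N_{n,B_n}+N_{n,C_n})$, which originates in [13]. The pulled arm $I_n\in\{B_n,C_n\}$ is chosen by one tracking procedure per ordered pair. We only use its guarantee [8, Lemma 2]: for all $i\ne j$ and all $n$,
$$
\Big|\sum_{K<k<n:\ (B_k,C_k)=(i,j)}\big(\mathbb 1\{I_k=i\}-\beta_k\big)\Big|\le1. \tag{2}
$$

**Stopping rule.** The GLR rule stops before the first round $n$ in which $Z_{n,C_n}\ge\sqrt{2c(n-1,\delta)}$, and returns $B_n$. With the threshold of [8, Lemma 3 and Appendix I], it is $(\varepsilon,\delta)$-PAC under any sampling rule. This threshold is nondecreasing in $n$ and, for $L\ge2$, satisfies
$$
c(n,\delta)=L+O(\log L+\log K+\log n). \tag{3}
$$

## 3 Fixed-confidence guarantees with ties

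Define, for $z>0$,
$$
g_1(z)=\Phi(z)+\frac{\varphi(z)}z,\qquad g_2(z)=\Phi(z)+\varphi(z)\Big(\frac1z+\frac1{z^3}\Big).
$$
Both functions decrease strictly from $+\infty$ to $1$.

**Theorem 1.** *Fix $\varepsilon$ and $\mu_0$ in either setting. Let $z_\star$ be the unique positive solution of*
$$
\textbf{[IDS]}\quad \rho^2(1+z^2)\varphi(z)=z^3\Phi(z),\qquad\qquad \textbf{[fixed }\beta\textbf{]}\quad(1-\beta)\varphi(z)=\beta z\Phi(z).
$$
*Then EB-TC$_\varepsilon$ with GLR stopping satisfies*
$$
\lim_{K\to\infty}\ \sup_{\delta\le\exp(-K^{15})}\left|\frac{\mathbb E_{\mu^K}[\tau_\delta]}{T_\varepsilon(\mu^K)\log(1/\delta)}-g_1(z_\star)\right|=0.
$$

In particular, $g_1(z_\star)$ is the ratio obtained by letting $\delta\to0$ and then $K\to\infty$. The exponent $15$ is not optimized.

In the additive setting, IDS gives $z_\star\approx0.842$ and $g_1(z_\star)\approx1.132$. The choice $\beta=1/2$ gives $z_\star\approx0.506$ and $g_1(z_\star)\approx1.387$. With a unique best arm, IDS is asymptotically at least as good as any fixed proportion. On large flat instances, it is beaten by every fixed $\beta\le0.29$.

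In the multiplicative setting, IDS gives $g_1(z_\star)\sim(4\pi(1-\varepsilon)^2)^{-1/3}$ as $\varepsilon\to1$. The optimality result of [8, Appendix I] therefore does not extend to ties even up to an absolute constant. In the additive setting, such a constant exists.

**Theorem 2.** *In the additive setting, EB-TC$_\varepsilon$ with GLR stopping and with IDS or $\beta=1/2$ satisfies, for every $\mu\in\mathbb R^K$,*
$$
\limsup_{\delta\to0}\mathbb E_\mu[\tau_\delta]/\log(1/\delta)\le4\,T_\varepsilon(\mu).
$$

**Comparison with existing upper bounds.** For $\beta=1/2$, Theorem 2 of [8] gives the asymptotic bound $2|i^\star(\mu)|\,T_{\varepsilon,1/2}(\mu)$. Here $T_{\varepsilon,1/2}\ge T_\varepsilon$ is the characteristic time when the answer receives half of the samples. Our bound is never larger on tied instances, and on $\mu^K$ it is smaller by a factor of order $K$. For IDS, we know of no earlier guarantee with ties.

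**Key technical tool.** Let $W_1,W_2,\dots$ be independent Brownian motions. Given a scale $\ell>0$, we realize the $k$-th reward of arm $j$ as
$$\mu_j+\sqrt\ell\,\big(W_j(k/\ell)-W_j((k-1)/\ell)\big).$$
We call $x_{n,j}=N_{n,j}/\ell$ the *count* of arm $j$ and $W_j(x_{n,j})/x_{n,j}$ its *score*. Among tied arms, scores and empirical means have the same order. For $m,\theta>0$, let
$$
H_j(m,\theta)=\inf\{t\ge m:\ W_j(t)\le\theta t\}.
$$
An arm with count at least $m$ and score at most $\theta$ has count at least $H_j(m,\theta)$, whatever the sampling rule. The use of crossing times to describe greedy sampling comes from Li, Fan and Hong [10]. Diffusion scalings of bandit algorithms at small gaps appear in [4, 9].

**Lemma 2.** *Let $z=\theta\sqrt m$. Then $\mathbb P(H_j(m,\theta)=m)=\Phi(z)$, and $\mathbb E[H_j(m,\theta)^q]=m^qg_q(z)$ for $q\in\{1,2\}$.*

The proof of Theorem 1 makes the following picture rigorous. Challenger pulls raise the least sampled arms to a common level $m$. Leader pulls bring all scores below a common value $z/\sqrt m$. Arm $j$ then has count close to $H_j(m,z/\sqrt m)$, and a fraction $\Phi(z)$ of the arms sits at the level. The prescribed balance between the two kinds of pulls forces $z=z_\star$.

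## 4 Beyond Top Two algorithms

Could a better sampling rule restore optimality? Call a PAC algorithm *EB* if it pulls every arm and returns an arm with the largest empirical mean. Its sampling and stopping rules are arbitrary, and may be randomized and depend on $\delta$. This class contains LUCB [6] and every algorithm that uses the stopping rule of Section 2. Define
$$
T^{\rm EB}_\varepsilon(\mu)=\inf\ \liminf_{\delta\to0}\ \mathbb E_\mu[\tau_\delta]/\log(1/\delta),
$$
where the infimum is over all families of $(\varepsilon,\delta)$-PAC EB algorithms, including those tuned for $\mu$.

**Theorem 3.** *In the additive setting, $T^{\rm EB}_\varepsilon(\mu)>T_\varepsilon(\mu)$ if and only if $K\ge3$ and $|i^\star(\mu)|\ge2$.*

An optimal algorithm must sample its answer more than the other best arms. It must therefore commit to that answer before it sees which of them will finish with the largest empirical mean. The next result measures this conflict.

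**Theorem 4.** *The following hold as $K\to\infty$.*

*(a) For fixed $\varepsilon$, in either setting,*
$$
\frac{T^{\rm EB}_\varepsilon(\mu^K)}{T_\varepsilon(\mu^K)}=1+(1+o(1))\frac{\log\log K}{\rho^2\log K}.
$$

*(b) In the multiplicative setting,*
$$
\sup_{\varepsilon\in(0,1)}\frac{T^{\rm EB}_\varepsilon(\mu^K)}{T_\varepsilon(\mu^K)}=\Theta\Big(\sqrt{K/\log K}\Big),
$$
*and this order is attained at $\varepsilon=1-K^{-1/2}$.*

Theorems 1 and 4(a) separate two losses. The recommendation rule imposes an overhead that vanishes very slowly with $K$. The overhead of $13\%$ that remains in the limit is due to the sampling rule.

Excluding exact ties does not help if the guarantee is to be free of the minimal gap.

**Corollary 1.** *Suppose that a family of algorithms satisfies $\mathbb E_\mu[\tau_\delta]\le C\,T_\varepsilon(\mu)L+r(\delta)$, with $r(\delta)=o(L)$, for all $\mu$ with a unique best arm in a neighbourhood of $\mu^\circ$. Then the same bound holds at $\mu^\circ$. For EB algorithms, this forces $C\ge T^{\rm EB}_\varepsilon(\mu^\circ)/T_\varepsilon(\mu^\circ)$.*

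In particular, a gap-free bound for additive EB-TC$_\varepsilon$ with IDS that is valid for all $K$ needs a leading constant of at least $1.132$.

## 5 Perspectives

The optimality theorem of [8] covers, for $K\geq3$, exactly the instances on which an EB algorithm can be optimal. On the other instances, the worst additive ratio of EB-TC$_\varepsilon$ with IDS lies between $1.132$ and $4$. Its exact value is open, and so is the value of $T^{\rm EB}_\varepsilon$ for a given $K$. The sampling rule that matches our lower bounds in Theorem 4 is tuned to $\mu^K$ and $\delta$. It would be interesting to know whether an anytime Top Two rule can do as well.

## References

[1] A. Bandyopadhyay, S. Juneja, S. Agrawal. Optimal top-two method for best arm identification and fluid analysis. arXiv:2403.09123, 2024.

[2] R. Degenne, W. M. Koolen. Pure exploration with multiple correct answers. NeurIPS, 2019.

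[3] A. Garivier, E. Kaufmann. Non-asymptotic sequential tests for overlapping hypotheses and application to near optimal arm identification in bandit models. arXiv:1905.03495, 2019.

[4] A. Kalvit, A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. NeurIPS, 2021.

[5] M. Jourdan, R. Degenne. Choosing answers in ε-best-answer identification for linear bandits. ICML, 2022.

[6] S. Kalyanakrishnan, A. Tewari, P. Auer, P. Stone. PAC subset selection in stochastic multi-armed bandits. ICML, 2012.

[7] M. Jourdan, R. Degenne, D. Baudry, R. de Heide, E. Kaufmann. Top Two algorithms revisited. NeurIPS, 2022.

[8] M. Jourdan, R. Degenne, E. Kaufmann. An ε-best-arm identification algorithm for fixed-confidence and beyond. NeurIPS, 2023. arXiv:2305.16041.

[9] X. Kuang, S. Wager. Weak signal asymptotics for sequentially randomized experiments. Management Science, 2024.

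[10] Z. Li, W. Fan, L. J. Hong. The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. Management Science, 2025.

[11] N. Nguyen, T. Q. Dam. Sharp non-asymptotic analysis of the penalized challenger in β-EB-TCI for Bernoulli bandits. arXiv:2610.01951, 2026.

[12] R. Poiani, M. Bernasconi, A. Celli. Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475, 2025.

[13] W. You, C. Qin, Z. Wang, S. Yang. Information-directed selection for top-two algorithms. COLT, 2023.

## A Outline

Appendix B gathers the tools. Appendices C and D prove Theorems 1 and 2. Appendix E proves the results of Section 4.

## B Technicalities

### B.1 Crossing times

**Proof of Lemma 2.** By scaling, take $m=1$ and $\theta=z$. If $W(1)\le z$, then $H=1$. Given $W(1)=w>z$, the variable $H-1$ is the passage time at $w-z$ of a Brownian motion with drift $z$. It has mean $(w-z)/z$ and variance $(w-z)/z^3$. Hence
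$$\mathbb E[H\mid w]=w/z,\qquad \mathbb E[H^2\mid w]=w^2/z^2+(w-z)/z^3.$$
Integrate using $\int_z^\infty w\varphi(w)\,dw=\varphi(z)$ and $\int_z^\infty w^2\varphi(w)\,dw=z\varphi(z)+Q(z)$. ∎

By time inversion, $W(t)/t=\tilde W(1/t)$ for a Brownian motion $\tilde W$. The reflection principle then gives
$$
\mathbb P(\exists u\ge t:\ W(u)\ge\theta u)=2Q(\theta\sqrt t)\le e^{-\theta^2t/2}. \tag{4}
$$
Let $t\ge m$. If $\tilde W(1/t)>\theta+t^{-1/2}$, and $\tilde W$ then drops by less than $t^{-1/2}$ during a time $1/m$, we have $H(m,\theta)>t$. Since $2\Phi(u)-1\ge u/2$ on $[0,1]$,
$$
\mathbb P(H(m,\theta)>t)\ge\tfrac12\sqrt{m/t}\;Q(\theta\sqrt t+1). \tag{5}
$$

### B.2 Counting rounds

Let $J_n$ be the less sampled of $B_n$ and $C_n$. Its target proportion is at least $b$, where $b=\min\{\beta,1-\beta\}$ for fixed proportions and $b=\rho^2/(1+\rho^2)$ for IDS. The next lemma adapts the counting argument of [8, Lemma 4] so that it covers IDS.

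**Lemma 3.** *For every arm $j$ and every $D>0$, at most $(D+2K)/b$ rounds have $J_n=j$ and $N_{n,j}<D$.*

*Proof.* Let $n$ be such a round. Arm $j$ belongs to $2(K-1)$ ordered pairs. By (2), its target proportions up to round $n$ included sum to at most $N_{n,j}+2K$. Each round being counted contributes at least $b$. ∎

Consider either a flat instance, or any additive instance with $d=\varepsilon$. Let $n_0$ be the least positive integer such that, for every arm and every $k\ge n_0$, the mean $\hat\mu$ of its first $k$ rewards satisfies $(1-\rho)\hat\mu+s\ge d/2$. In the additive setting $n_0=1$. In general $\mathbb E[n_0^2]=O(K)$, by Gaussian tail bounds.

The numerator of $Z_{n,C_n}$ is at least $(1-\rho)\mu_{n,B_n}+s$. Hence, under any sampling rule,
$$
N_{n,J_n}\ge\max\{n_0,\,16c(n,\delta)/d^2\}\quad\Longrightarrow\quad\tau_\delta<n. \tag{6}
$$
Combining (6), (3) and Lemma 3 shows that EB-TC$_\varepsilon$ satisfies, for $L\ge2$,
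$$
\tau_\delta\le C_0K(L+n_0+K), \tag{7}
$$
where $C_0$ depends only on $d$ and $b$.

### B.3 Change of measure

We apply the low-level change of measure of [3] separately to each value of the final counts.

**Lemma 4.** *Fix $\mu$, $M>0$ and $\eta\in(0,1)$. For $(\varepsilon,\delta)$-PAC algorithms with final numbers of pulls $N_1,\dots,N_K\ge1$,*
$$
\lim_{\delta\to0}\mathbb P_\mu\Big(\tau_\delta\le ML,\ \min_{j\ne\hat\imath}I_{\hat\imath j}(N_{\hat\imath},N_j)<(1-\eta)L\Big)=0.
$$

*Proof.* Fix $i\ne j$ and integers $u,v\le ML$ with $I_{ij}(u,v)<(1-\eta)L$. Let $E$ be the event that the algorithm stops with $(\hat\imath,N_i,N_j)=(i,u,v)$.

Consider the instances $\mu'$ that agree with $\mu$ outside $\{i,j\}$ and satisfy $\mu_i'<\rho\mu_j'-s$. Over these instances, $I_{ij}(u,v)$ is the infimum of
$$
D(\mu')=\tfrac u2(\mu_i-\mu'_i)^2+\tfrac v2(\mu_j-\mu'_j)^2.
$$
Choose one with $D=D(\mu')\le(1-\eta)L$. Arm $i$ is not good for $\mu'$, so $\mathbb P_{\mu'}(E)\le\delta$.

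The event $E$ depends on arms $i$ and $j$ only through their first $u$ and $v$ rewards. Under $\mu$, the log-likelihood ratio of these rewards is $\mathcal N(D,2D)$. Splitting on whether it exceeds $(1-\eta/2)L$ gives
$$\mathbb P_\mu(E)\le e^{-\eta L/2}+e^{-\eta^2L/16}.$$
There are at most $K^2(ML)^2$ choices of $(i,j,u,v)$. ∎

## C Proof of Theorem 1

It suffices to prove convergence along an arbitrary sequence $(\delta_K)$ with $L\ge K^{15}$. Constants below do not depend on $K$ or $\delta$. We use the same Brownian motions for all $K$, with the scale $\ell=2\rho^2L/d^2$. The sampling rule is continued after the algorithm stops. Set
$$
\psi(x,y)=\Big(\frac1{\rho^2x}+\frac1y\Big)^{-1/2},\qquad S=\frac{4K}b,\qquad (q,\lambda)=\begin{cases}(1,\ 1/(1-\beta))&\text{for fixed }\beta,\\ (2,\ 1+\rho^{-2})&\text{for IDS.}\end{cases}
$$
The equation defining $z_\star$ reads $g_q(z)=\lambda\Phi(z)$. It has exactly one solution, by monotonicity and because $\lambda>1$. We write $\langle a_j\rangle=K^{-1}\sum_{j\le K}a_j$.

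**An almost sure event.** With probability at least $1-2KS\ell^{-2}$, we have $|W_j(t)|\le\sqrt{6t\log\ell}$ for all $j\le K$ and all multiples $t\le S$ of $1/\ell$. By the Borel–Cantelli lemma, this holds almost surely for all large $K$. Then, uniformly over $n\le S\ell$ and $j\ne B_n$,
$$
Z_{n,j}/\sqrt{2L}=\psi(x_{n,B_n},x_{n,j})+O\big(\sqrt{\log\ell/\ell}\big)=\psi(x_{n,B_n},x_{n,j})+o(K^{-7}). \tag{8}
$$
We also require the strong law of large numbers for the functionals of $W_j$ used below, at rational values of their parameters. Those used at irrational values are monotone in their parameters and have continuous expectations, so the law extends to them. Until the last paragraph of this appendix, we fix an outcome with these properties and take $K$ large.

### C.1 The level and the balance equation

The *level* in round $n$ is the second smallest of the counts $x_{n,j}$. All arms but at most one have a count at least equal to the level.

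**Lemma 5.** *In every round $n\le S\ell$, the count of the challenger is at most the level plus $O(1/K)$. The level reaches $2$ before round $S\ell$.*

*Proof.* Let $\eta=K^{-2}$. For $x\ge\eta$ and $y\in[\eta/2,S]$, we have $\partial_y\psi=\psi^3/(2y^2)=\Omega(\eta^{3/2}S^{-2})$. Suppose that $x_{n,B_n}\ge\eta$ and $x_{n,C_n}\ge x_{n,j}+\eta$ for some $j\ne B_n$. Then
$$\psi(x_{n,B_n},x_{n,C_n})-\psi(x_{n,B_n},x_{n,j})=\Omega(\eta^{5/2}S^{-2})=\Omega(K^{-7}).$$
By (8), this contradicts the choice of $C_n$. So in every round
$$
x_{n,B_n}<\eta\qquad\text{or}\qquad x_{n,C_n}<\min_{j\ne B_n}x_{n,j}+\eta .
$$
While some count is below $\eta$, this gives $x_{n,J_n}<2\eta$. By Lemma 3, that initial period lasts $O(\ell/K)$ rounds, during which all counts are $O(1/K)$. Afterwards the second alternative holds, and $\min_{j\neq B_n}x_{n,j}$ is at most the level.

While the level is below $2$, we have $x_{n,J_n}<3$. By Lemma 3, this lasts at most $K+K(3\ell+2K)/b<S\ell-1$ rounds. ∎

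For $m\in[0,2]$, let $\sigma(m)$ be the first round $n>K$ in which the level is at least $m$. The rounds *between levels $m$ and $m'$* are those with $\sigma(m)\le n<\sigma(m')$. Define
$$\nu_j(m)=x_{\sigma(m),j},\qquad X_K(m)=\langle\nu_j(m)^q\rangle.$$
Let $Y_K(m)$ be the total increase of $\langle x_{n,j}^q\rangle$ caused by pulls of the challenger before round $\sigma(m)$. For IDS, the next lemma extends the overall balance equation of [13, 8] to a leader that keeps changing.

**Lemma 6.** *Uniformly in $m\in[0,2]$, $X_K(m)=\lambda Y_K(m)+o(1)$.*

*Proof.* For fixed $\beta$, sum (2) over all pairs. The error is $O(K^2)=o(K\ell)$ pulls.

For IDS, let $a_n=\mathbb 1\{I_n=B_n\}$. A pull of an arm with $N$ samples increases $N^2$ by $2N+1$, and
$$
\rho^2a_n(2N_{n,B_n}+1)-(1-a_n)(2N_{n,C_n}+1)=2(a_n-\beta_n)(\rho^2N_{n,B_n}+N_{n,C_n})+O(1).
$$
Along the rounds of a given pair, the last factor is nondecreasing and at most $S\ell$. Abel summation and (2) bound the sum over all rounds by $O(K^2S\ell)=o(K\ell^2)$. Thus leader pulls contribute $\rho^{-2}Y_K(m)+o(1)$ to $X_K(m)$. ∎

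At level $m$, all arms but one have count at least $m$. Between levels $m$ and $m'$, challengers have count at most $m'+O(1/K)$. Lemma 6 therefore yields
$$
X_K(m')-X_K(m)\le\lambda(m'^q-m^q)\,\big\langle\mathbb 1\{\nu_j(m)\le m'+O(1/K)\}\big\rangle+o(1). \tag{9}
$$

### C.2 Convergence of the allocation

**Lemma 7.** *For every $m\in(0,2]$, $\big\langle|\nu_j(m)-H_j(m,z_\star/\sqrt m)|\big\rangle\to0$.*

*Proof.* **Step 1: a limit profile.** The functions $X_K$ are nondecreasing, and they are bounded by (9). By Helly's theorem, every subsequence has a further subsequence along which $X_K\to X$ pointwise. It suffices to argue along the latter.

We have $X(0)=0$ and $X(m)\ge m^q$, and (9) gives $0\le X(m')-X(m)\le\lambda(m'^q-m^q)$ for $m<m'$. So $f(m)=X(m)/m^q$ is locally Lipschitz on $(0,2]$, with values in $[1,\lambda]$. Let $\bar f=\sup f$, and define $\bar z\in(0,\infty]$ by $g_q(\bar z)=\bar f$.

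**Step 2: leaders have high scores.** Let $0<z<\bar z$ and $0<m_0<m\le2$. We claim that, for large $K$, every leader between levels $m_0$ and $m$ has score at least $z/\sqrt m$.

Since $g_q(z)>\bar f$, we can split $[m_0,m]$ into finitely many intervals $[u,u']$ with $\bar f u'^q<g_q(z)u^q$. Suppose the claim fails in a round between levels $u$ and $u'$. In that round all scores are below $z/\sqrt u$. All arms but one then have count at least $H_j=H_j(u,z/\sqrt u)$, so
$$
X_K(u')\ge\langle H_j^q\rangle-K^{-1}\max_{j\le K}H_j^q\longrightarrow g_q(z)u^q.
$$
As $X(u')\le\bar fu'^q$, this happens for only finitely many $K$.

**Step 3: $f\ge\lambda\Phi(\bar z)$.** Take $0<z<\bar z$ and $0<m_0<m_1<\dots<m_p=m$. For $k\ge2$, consider an arm $j$ such that
$$\nu_j(m_0)\le m_1,\qquad \nu_j(m_k)\ge m_k,\qquad W_j(t)<zt/\sqrt{m_k}\ \text{ on }[m_{k-1},m_k].$$
By Step 2, its count crosses $[m_{k-1},m_k]$ through challenger pulls only. The first condition fails for a fraction at most $X_K(m_0)/m_1^q$ of the arms, and the second for at most one arm. By Lemma 6 and Brownian scaling,
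$$
X(m)\ge\lambda\sum_{k=2}^p(m_k^q-m_{k-1}^q)\Big[\mathbb P\big(W(t)<zt\text{ on }[m_{k-1}/m_k,1]\big)-\lambda(m_0/m_1)^q\Big].
$$
Let $m_0\to0$, refine the partition, and then let $m_1\to0$ and $z\uparrow\bar z$. We get $f(m)\ge\lambda\Phi(\bar z)$. In particular $\bar z$ is finite, since otherwise $1=\bar f\ge\lambda$.

**Step 4: the counts are dominated by crossing times.** Fix $m$, and let $\bar H_j=H_j(m,\bar z/\sqrt m)$. We claim that
$$
\big\langle(\nu_j(m)^q-\bar H_j^q)_+\big\rangle\to0. \tag{10}
$$
Take rationals $0<m_0<m<m'<3$ and $0<\theta'<\theta''<\bar z/\sqrt m$. By Lemma 5 and Step 2, between levels $m_0$ and $m$, arm $j$ can be pulled at count $t$ only if $t<m'$ or $W_j(t)\ge\theta''t$.

Let $H_j'=H_j(m',\theta')$, so that $H'_j\ge\bar H_j$. Call arm $j$ *regular* if $\nu_j(m_0)\le m'$ and $W_j(t)<\theta''t$ on $[H_j',H_j'+1/\ell]$. This interval contains a count at which the arm cannot be pulled. So regular arms satisfy $\nu_j(m)\le H'_j+1/\ell$.

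Since $W_j(H_j')<\theta''H'_j$ and $W_j$ is continuous, the second condition fails for a vanishing fraction of the arms. The fraction of irregular arms is thus at most $\lambda(m_0/m)^q+o(1)$.

Let $R_j=\sup\{t:W_j(t)\ge\theta''t\}$, which has all moments by (4). Every arm satisfies $\nu_j(m)^q\le\nu_j(m_0)^q+(4+R_j)^q$. By the Cauchy–Schwarz inequality, the upper limit in (10) is at most
$$
m'^qg_q(\theta'\sqrt{m'})-m^qg_q(\bar z)+\lambda m_0^q+\Big(\lambda(m_0/m)^q\,\mathbb E[(4+R_1)^{2q}]\Big)^{1/2}.
$$
Letting $m_0\to0$, and then $m'\downarrow m$ and $\theta'\uparrow\bar z/\sqrt m$, proves (10). Since $\langle\bar H_j^q\rangle\to\bar fm^q$, it follows that
$$
\big\langle|\nu_j(m)^q-\bar H_j^q|\big\rangle\to(\bar f-f(m))\,m^q. \tag{11}
$$

**Step 5: $\bar f\le\lambda\Phi(\bar z)$.** Suppose that $\bar f=\lambda\Phi(\bar z)+4\zeta$ with $\zeta>0$. By Lemma 2, there is $r>1$ such that $\lambda\,\mathbb P(H(1,\bar z)^q\le r^2)\le\bar f-3\zeta$. Choose $\zeta'\in(0,\zeta]$ with $\lambda\zeta'\le\zeta(r^2-r)$. For every arm,
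$$
\mathbb 1\{\nu_j(m)^q\le rm^q\}\le\mathbb 1\{\bar H_j^q\le r^2m^q\}+\frac{|\nu_j(m)^q-\bar H_j^q|}{(r^2-r)m^q}.
$$
Let $m<2$ satisfy $f(m)>\bar f-\zeta'$. By (9) and (11), all $m'>m$ close enough to $m$ satisfy
$$
X(m')-X(m)\le(\bar f-2\zeta)(m'^q-m^q)\le(f(m)-\zeta)(m'^q-m^q).
$$
Hence $mf'(m)\le-q\zeta$ at almost every $m$ with $f(m)>\bar f-\zeta'$.

Pick $m_*$ with $f(m_*)>\bar f-\zeta'$, and let $(a,m_*]$ be the largest interval ending at $m_*$ on which this inequality holds. The function $f$ decreases there, so continuity forces $a=0$. Integrating $f'(m)\le-q\zeta/m$ then gives $f(m)\to\infty$ as $m\to0$. This contradicts $f\le\lambda$.

**Conclusion.** Steps 3 and 5 give $f\equiv\bar f=\lambda\Phi(\bar z)$, and hence $\bar z=z_\star$. The lemma follows from (11) and $\bar H_j\ge m$. ∎

### C.3 The stopping time

By Lemmas 2 and 7, $\sigma(m)/(K\ell)\to m\,g_1(z_\star)$. By (3), the stopping threshold equals $\sqrt{2L}(1+o(1))$ up to round $S\ell$. Fix $\gamma\in(0,1/2)$.

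Since $\psi(x,y)\le\sqrt y$, Lemma 5 and (8) show that the algorithm does not stop while the level is below $1-\gamma$.

Now let $m_1=1+\gamma$ and $m_2=1+2\gamma$, and choose $A\ge3$ with $\psi(A,m_1)>1$. Write $H^{(k)}=H(m_k,z_\star/\sqrt{m_k})$. Consider the pulls made between levels $m_1$ and $m_2$ on arms with count at least $A$. By Lemma 7, their number is
$$
K\ell\,\Big(\mathbb E\big[(H^{(2)}-\max\{H^{(1)},A\})_+\big]+o(1)\Big).
$$
The expectation is positive. Indeed $H^{(1)}>A$ has positive probability by (5), and it implies $H^{(2)}>H^{(1)}$ because the second line has a smaller slope. By Lemma 5, all these pulls are pulls of the leader.

At most one arm has count below $m_1$ during this period. By Lemma 3, it is the challenger with such a count in only $O(\ell)$ of these rounds. So some round before $\sigma(m_2)$ has $x_{n,B_n}\ge A$ and $x_{n,C_n}\ge m_1$. By (8), the algorithm has stopped by then.

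Letting $\gamma\to0$ gives $\tau_\delta/(K\ell)\to g_1(z_\star)$ almost surely. By (7), these variables have bounded second moments, so their expectations converge as well. Finally, (1) gives $K\ell\sim T_\varepsilon(\mu^K)L$. ∎

## D Proof of Theorem 2

For a unique best arm, the result follows from [8, Theorem 1] and $T_{\varepsilon,1/2}\le2T_\varepsilon$. Assume that $|i^\star(\mu)|\ge2$, and let $\delta\to0$ with $\mu$ fixed.

By (7), $\tau_\delta\le ML$ surely, for some constant $M$. It thus suffices to bound $\tau_\delta$ on an event whose probability tends to one. We use the event that
$$|\mu_{n,j}-\mu_j|\le\sqrt{6\log L/N_{n,j}}\qquad\text{for all } j \text{ and all } K<n\le ML.$$

Fix $\eta>0$ and let $D_j=(4+\eta)L/(\Delta_j+\varepsilon)^2$. We claim that, for large $L$, every round $K<n\le\tau_\delta$ has $N_{n,J_n}<D_{J_n}$. This is clear if $N_{n,J_n}<\sqrt L$, so assume the contrary. Then $Z_{n,C_n}\ge\varepsilon L^{1/4}/\sqrt2$, and the empirical means of $B_n$ and $C_n$ are within $o(1)$ of their true values.

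Suppose that $B_n$ is not a best arm, and let $i\in i^\star(\mu)$. Then $\mu_{n,i}\le\mu_{n,B_n}\le\mu_\star-\Delta_{B_n}/2$, which forces $N_{n,i}=O(\log L)$. Consequently
$$Z_{n,i}\le\sqrt{N_{n,i}}\,(\mu_\star-\mu_{n,i}+\varepsilon)=O(\sqrt{\log L}).$$
This contradicts the minimality of $Z_{n,C_n}$. So $B_n$ is a best arm. As the algorithm has not stopped,
$$
(\Delta_{C_n}+\varepsilon-o(1))\sqrt{N_{n,J_n}/2}\le Z_{n,C_n}<\sqrt{2L}\,(1+o(1)).
$$
Therefore $N_{n,J_n}<D_{C_n}\le D_{B_n}$, which proves the claim.

Lemma 3 with $b=1/2$ now gives $\tau_\delta\le(8+2\eta)L\sum_j(\Delta_j+\varepsilon)^{-2}+O(1)$.

The maximum defining $T_\varepsilon(\mu)^{-1}$ is attained at a best arm $i$ and some $w\in\triangle_K$ [8, Appendix C]. The constraint of each $j\ne i$ gives $T_\varepsilon(\mu)w_j\ge2(\Delta_j+\varepsilon)^{-2}$. The constraint of a second best arm gives $T_\varepsilon(\mu)w_i\ge2\varepsilon^{-2}$. Hence $T_\varepsilon(\mu)\ge2\sum_j(\Delta_j+\varepsilon)^{-2}$, and letting $\eta\to0$ concludes the proof. ∎

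## E Algorithms that return the empirical best arm

### E.1 Proof of Theorem 3

Write $T=T_\varepsilon(\mu)$. If the best arm is unique, $T_\varepsilon^{\rm EB}(\mu)=T$ by Lemma 1 and [8, Theorem 1]. If $K=2$ and the arms are tied, uniform sampling with GLR stopping uses at most $(8+o(1))L/\varepsilon^2=(T+o(1))L$ samples.

Let $K\ge3$ and $|i^\star(\mu)|\ge2$. The function $F(i,x)=\min_{j\ne i}I_{ij}(x_i,x_j)$ is continuous and positively homogeneous on $\mathbb R_+^K$, and $F(i,x)\le\|x\|_1/T$. We use the following facts from [8, Appendix C].

- For $x\neq0$, equality holds exactly when $i\in i^\star(\mu)$ and $x$ is proportional to a unique vector $w^i\in\triangle_K$.
- The vector $w^i$ is positive and satisfies $(w^i_i)^2=\sum_{j\ne i}(w_j^i)^2$.

By symmetry, $Tw^i$ equals some $y_1$ at $i$ and some $y_2$ at the other best arms, where $y_1,y_2$ do not depend on $i$. As $K\ge3$, the second fact gives $y_1>y_2>0$.

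Fix $0<\gamma<\min\{y_2,(y_1-y_2)/2\}$. By compactness, there is $\eta\in(0,1)$ such that
$$
\|x\|_1\le T+\eta\ \text{ and }\ F(i,x)\ge1-\eta\quad\Longrightarrow\quad i\in i^\star(\mu)\ \text{ and }\ \|x-Tw^i\|_\infty\le\gamma .
$$

Use the scale $\ell=L$. Let $E$ be the event that, for every best arm $j$, $W_j>0$ on $[y_2-\gamma,y_2+\gamma]$ and $W_j<0$ on $[y_1-\gamma,y_1+\gamma]$. Its probability $p$ is positive and depends neither on $\delta$ nor on the algorithm.

On $E$, if the final counts are within $\gamma$ of $Tw^i$, then arm $i$ has a negative score and another best arm has a positive one. So an EB algorithm cannot return $i$. By Lemma 4, $\tau_\delta>(T+\eta)L$ on $E$, up to an event of vanishing probability. For every $\eta'>0$, Lemma 4 also gives $\tau_\delta\ge(1-\eta')TL$ with probability tending to one. Therefore $T_\varepsilon^{\rm EB}(\mu)\ge T+p\eta$. ∎

### E.2 Bounds on flat instances

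Let $V=T^{\rm EB}_\varepsilon(\mu^K)\,d^2/(2\rho^2)$, and let $\psi$ be as in Appendix C. By (1), the ratio in Theorem 4 equals $V/(\rho^{-1}+\sqrt{K-1})^2$.

**Lemma 8.** *Let $\theta,t,a>0$. Set $v=(K-1)(1+1/(\rho^2t))$ if $t>\rho^{-2}$, and $v=\infty$ otherwise. Then*
$$
V\ge\Big(1-Ke^{-\theta^2t/2}-Kg_2(\theta)/a^2\Big)_+\min\{Kg_1(\theta)-a,\ v\}.
$$

*Proof.* Fix $\eta\in(0,1)$ and use the scale $\ell=(1-\eta)2\rho^2L/d^2$. Let $x$ be the vector of final counts, and let $i=\hat\imath$. Apply Lemma 4 with $M$ large. Outside an event of vanishing probability, either $\tau_\delta/\ell$ already exceeds the minimum in the statement, or $\psi(x_i,x_j)\ge1$ for all $j\ne i$. In the latter case,
$$x_i>\rho^{-2}\ge1\qquad\text{and}\qquad x_j\ge1+1/(\rho^2x_i)\quad\text{for all }j\neq i.$$

Consider the event that $\sum_jH_j(1,\theta)\ge Kg_1(\theta)-a$ and that $W_j(u)<\theta u$ for all $j$ and all $u\ge t$. By Chebyshev's inequality, Lemma 2 and (4), its probability is at least the first factor in the statement. On this event there are two cases.

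- The score of $i$ is at most $\theta$. Then all scores are, since the algorithm is EB. Hence $\|x\|_1\ge\sum_jH_j(1,\theta)\ge Kg_1(\theta)-a$.
- The score of $i$ exceeds $\theta$. Then $\rho^{-2}<x_i<t$, and hence $\|x\|_1\ge v$.

Take expectations, then let $\delta\to0$ and $\eta\to0$. ∎

**Lemma 9.** *Let $\theta>0$ and $t\ge m>0$ with $\psi(t,m)\ge1$. Then*
$$
V\le Km\,g_1(\theta\sqrt m)+Kt\exp\Big(-\tfrac K2\sqrt{m/t}\;Q(\theta\sqrt t+1)\Big).
$$

*Proof.* Fix $\eta>0$ and use the scale $\ell=(1+\eta)2\rho^2L/d^2$. We combine GLR stopping with the following sampling rule, which yields a PAC EB algorithm. In a first phase, each arm is pulled until its count is at least $m$. It is then pulled until either its empirical mean is at most $\mu_0+\theta/\sqrt\ell$ or its count is at least $t$. Afterwards, a least sampled arm is pulled in every round.

As $\delta\to0$, the counts at the end of the first phase converge almost surely to $\min\{H_j(m,\theta),t\}$. This is because a Brownian motion crosses a line immediately after hitting it.

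Suppose that some $H_j(m,\theta)$ exceeds $t$. For small $\delta$, the empirical best arm at the end of the phase then has count at least $t$. The ratio of the GLR statistic to its threshold is at least $\sqrt{1+\eta}\,\psi(t,m)-o(1)>1$, so the algorithm has stopped.

Otherwise, it has stopped once every arm has $\lceil t\ell\rceil$ samples, since $\psi(t,t)\ge1$. By (5), the probability of this case is at most the exponential in the statement.

By (6), $\tau_\delta=O(L+n_0)$, so $\tau_\delta/\ell$ is uniformly integrable. Take expectations and let $\eta\to0$. ∎

### E.3 Proof of Theorem 4

**Part (a).** For fixed $\rho$, we have $(\rho^{-1}+\sqrt{K-1})^2=K(1+O(K^{-1/2}))$. We use the identity
$$g_1(\theta)-1=\int_\theta^\infty u^{-2}\varphi(u)\,du\sim\varphi(\theta)/\theta^3\qquad(\theta\to\infty).$$
Fix $\gamma\in(0,1/2)$.

In Lemma 8, take $\theta^2=2(1-\gamma)\log\log K$, $t=2(1+\gamma)\theta^{-2}\log K$ and $a=K^{3/4}$. The first factor is $1-O(K^{-\gamma})$. Since $g_1(\theta)-1=(\log K)^{-1+\gamma+o(1)}$, the minimum equals $v$ for large $K$. Thus
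$$
\frac VK\ge1+\Big(\frac{1-\gamma}{1+\gamma}-o(1)\Big)\frac{\log\log K}{\rho^2\log K}.
$$

In Lemma 9, take $\theta^2=2\log\log K$, $t=2(1-\gamma)\theta^{-2}\log K$ and $m=(1-1/(\rho^2t))^{-1}$. The exponential equals $\exp(-K^{\gamma-o(1)})$, and $g_1(\theta\sqrt m)\le g_1(\theta)=1+o(1/\log K)$. Thus
$$
\frac VK\le1+\Big(\frac1{1-\gamma}+o(1)\Big)\frac{\log\log K}{\rho^2\log K}.
$$
Letting $\gamma\to0$ proves (a).

**Part (b), lower bound.** Let $\rho=K^{-1/2}$. In Lemma 8, take $t=K$, $\theta=2\sqrt{\log K/K}$ and $a=Kg_1(\theta)/2$, so that $v=\infty$. As $\theta\to0$, we have $g_1(\theta)\sim\varphi(0)/\theta$ and $g_2(\theta)\sim\varphi(0)/\theta^3$. The first factor is therefore $1-1/K-O(1/(K\theta))$, which tends to $1$. Hence $V=\Omega(K\sqrt{K/\log K})$, while $(\rho^{-1}+\sqrt{K-1})^2\le4K$.

**Part (b), upper bound.** Given $\rho\in(0,1)$, let $r=\max\{\rho,K^{-3/4}\}$. In Lemma 9, take $t=2/\rho^2$, $m=r^2t$ and $\theta=\frac12\sqrt{\log K/t}$. The exponential is at most $\exp(-K^{1/8-o(1)})$, uniformly in $\rho$. Using $g_1(z)\le1+1/z$, we get
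$$
\frac{T^{\rm EB}_\varepsilon(\mu^K)}{T_\varepsilon(\mu^K)}\le\frac{2Kr^2+4Kr/\sqrt{\log K}+o(1)}{(1+\rho\sqrt{K-1})^2}.
$$
If $r=\rho$, the right-hand side is $O(\sqrt{K/\log K})$, because the denominator is at least $\max\{1,\ \rho^2(K-1),\ 4\rho\sqrt{K-1}\}$. Otherwise it is $O(K^{1/4})$. ∎

### E.4 Proof of Corollary 1

For fixed $\delta$ and $n$, the bounded variable $\min\{\tau_\delta,n\}$ depends on finitely many Gaussian rewards and on the internal randomness. Its expectation is therefore continuous in $\mu$. Taking the supremum over $n$ shows that $\mu\mapsto\mathbb E_\mu[\tau_\delta]$ is lower semicontinuous. The function $T_\varepsilon$ is continuous, and instances with a unique best arm are dense. So the bound holds at $\mu^\circ$ for every $\delta$. Dividing by $L$ and letting $\delta\to0$ gives the last claim. ∎
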